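\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}[lem]{Corollary}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Online Non-Splitting Coflow Scheduling in Heterogeneous Parallel Networks: The Optimal Competitive Ratio for the Makespan Is $\Theta\big(\sqrt{\log m/\log\log m}\big)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A heterogeneous parallel network joins its ports through $m$ cores. Each core is an Electronic Packet Switch (EPS) or an Optical Circuit Switch (OCS) and has its own rate and reconfiguration delay. This paper studies the makespan when flows arrive online and each flow, whose size is revealed on arrival, must be assigned immediately and irrevocably to a single core. We prove that the optimal competitive ratio, in the worst case over networks with $m$ cores, is $\Theta(\sqrt{\log m/\log\log m})$, both with and without circuit reuse. The upper bound is attained by a deterministic polynomial-time algorithm. It solves no linear program, consults only the two ports of the arriving flow, and has a ratio independent of the numbers of ports and flows. The lower bound holds for randomized algorithms and, with circuit reuse, already for networks with exactly one OCS core. In contrast, the ratio is constant if all cores are EPS, or if circuits are reused and flows may be split. The same function of $m$ gives the worst-case gap between the optimal makespan and the best lower bound obtainable from the traffic of one port. We also show that the reconfiguration-aware greedy rule has ratio $\Omega(m)$, even offline, and we derive an offline $O(\sqrt{\log m/\log\log m})$-approximation for the total weighted coflow completion time with circuit reuse. The results are asymptotic, and the constant in the upper bound is large.

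\medskip
\noindent\textbf{Key words:} Scheduling algorithms, online algorithms, competitive analysis, coflow, optical circuit switch, heterogeneous parallel network.
\end{abstract}

\section{Introduction}\label{sec:intro}
A communication stage of a data-parallel job ends when its last flow has been delivered. The flows of such a stage are called a coflow~\cite{CS12}. When several switching fabrics serve the same racks, the duration of the stage depends on which fabric carries each flow.

\textbf{Heterogeneous parallel networks.} Chen~\cite{Chen25} formulated this problem for $m$ fabrics, or \emph{cores}, that may be Electronic Packet Switches (EPS) or Optical Circuit Switches (OCS). A flow cannot be divided among cores. An OCS core spends a reconfiguration delay on every circuit, and the circuit can then be reused by all flows between its two ports. Chen obtained $O(m)$-approximations by rounding a linear program (LP), and later constant factors for the variant in which every flow pays for its own circuit~\cite{Chen26}. Both algorithms need the entire traffic before they assign any flow.

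\textbf{Online assignment.} A running network chooses the core of a flow when the flow appears, without knowing the later traffic. Online arrivals are left as an open direction in~\cite{Chen25}. That paper also observes that a greedy rule which accounts for reconfiguration delays performs well in simulations but has no known guarantee. This leads to two questions. How much must be lost by assigning flows as they arrive? Can a rule that sees only the two ports of a flow do as well as a central controller? We answer both up to constant factors.

\textbf{Competitive guarantees.} An online algorithm is \emph{$\rho$-competitive} if, on every input, its expected makespan is at most $\rho$ times the offline optimum $\OPT$. No additive term is allowed, and the input is fixed before any random choices are made. Throughout,
\[
\alpha(m)=\sqrt{\log m/\log\log m},
\]
and asymptotic statements refer to growing $m$.

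\textbf{Technical challenge.} Within a given time, a core offers a certain volume and a certain number of circuits. It is a poor choice for a port pair with too little data to repay a circuit, and it is unusable for a flow that exceeds its volume. Each core is therefore efficient on an interval of sizes, and these intervals overlap arbitrarily. A flow must choose between cores that few other sizes can use and cores that many other sizes need. Its two ports may prefer opposite choices. We show that, up to negligible terms, only $K=\Theta(\alpha(m)^2)$ ranges of sizes interact at a time, and that the conflict costs $\Theta(\sqrt K)$. For the upper bound, we (i) fix, independently of the traffic, a family of \emph{pools} of cores in which every core occurs at most five times; (ii) direct each flow to a pool according to its size and the history of its port pair; and (iii) construct, for every pool, dual prices that bound the traffic it can receive.

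\subsection{Our Contributions}
Table~\ref{tab:results} lists the makespan bounds. Every OCS core may follow either the all-stop or the not-all-stop model.
\begin{itemize}
\item \textbf{Online algorithm.} We give a deterministic polynomial-time $O(\alpha(m))$-competitive algorithm for immediate assignment, with or without circuit reuse. It uses only the parameters of the cores and information held at the two ports of the flow (Theorem~\ref{thm:upper}).
\item \textbf{Matching lower bound.} No randomized algorithm for immediate assignment is $o(\alpha(m))$-competitive, even with a global view and unlimited computation. With circuit reuse, one OCS core among EPS cores suffices. Without reuse, one EPS core among OCS cores of equal delay suffices (Theorem~\ref{thm:lower}).
\item \textbf{Per-port bounds.} On one switch, the busiest port determines the makespan within a factor $2$. This fails on $m$ heterogeneous cores. If the traffic of each port alone can be served in time $T$, the whole traffic can be served in time $O(\alpha(m))T$, and time $\Omega(\alpha(m))T$ is sometimes necessary (Theorem~\ref{thm:gap}).
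\item \textbf{The greedy rule.} The heuristic Greedy-R of~\cite{Chen25} has approximation ratio at least $m/8$, on instances with exponentially many ports (Proposition~\ref{prop:greedy}).
\item \textbf{Extensions.} The tight makespan bound carries over to release times. The algorithm also gives an offline $O(\alpha(m))$-approximation for the total weighted completion time with circuit reuse. The competitive ratio is constant if there is no OCS core, or if splitting is allowed and circuits are reused (Section~\ref{sec:ext}).
\end{itemize}

\begin{table}[!ht]
\caption{Worst-case ratios for the makespan on $m$ cores. In the fourth row, the optimum may also split flows. $\OPT_v$ is the optimum for the flows of port $v$ alone.}
\label{tab:results}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
Setting & Upper bound & Lower bound \\ \hline
Online, non-splitting, circuit reuse & $O(\alpha(m))$ & $\Omega(\alpha(m))$ \\ \hline
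Online, non-splitting, no reuse & $O(\alpha(m))$ & $\Omega(\alpha(m))$ \\ \hline
Online, non-splitting, EPS cores only & $36$ & -- \\ \hline
Online, splitting, circuit reuse & $O(1)$ & -- \\ \hline
$\OPT/\max_v\OPT_v$, non-splitting & $O(\alpha(m))$ & $\Omega(\alpha(m))$ \\ \hline
Greedy-R & -- & $m/8$ \\ \hline
\end{tabular}
\end{table}

\subsection{Organization}
Earlier work is discussed in Section~\ref{sec:related}, and the model is defined in Section~\ref{sec:model}. Section~\ref{sec:alg} contains the algorithm and its analysis, and Section~\ref{sec:lower} the lower bounds. Extensions follow in Section~\ref{sec:ext} and closing remarks in Section~\ref{sec:concl}. The appendices treat single-core schedules and the two settings with a constant ratio.

\section{Related Work}\label{sec:related}
Table~\ref{tab:related} shows the closest results. We know of no earlier competitive analysis of immediate assignment to heterogeneous cores with circuit reuse.

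\begin{table}[!ht]
\caption{Guarantees for the makespan or the maximum load without splitting ($N$: number of input ports).}
\label{tab:related}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|c|c|c|}
\hline
Works & Cores & Circuit reuse & Online & Ratio \\ \hline
\cite{Weaver} & heterogeneous EPS & -- & no & at most $m$ \\ \hline
\cite{FASDS} & identical EPS & -- & yes & between $2$ and $3$ \\ \hline
\cite{Chen25} & EPS and OCS & yes & no & at most $4m$ \\ \hline
\cite{Chen26} & EPS and OCS & no & no & at most $12$ \\ \hline
via \cite{AAFPW,IKKP} & EPS and OCS & no & yes & $O(\log m+\log N)$ \\ \hline
\textbf{This paper} & EPS and OCS & yes or no & yes & $\Theta(\alpha(m))$ \\ \hline
\end{tabular}
\end{table}

\subsection{Scheduling in EPS-based Networks}
Huang \textit{et al.}~\cite{Weaver} introduced Weaver, which assigns the flows of a coflow to EPS cores of different rates. For identical EPS cores, minimizing the makespan is the same as minimizing congestion in a Clos network. Ferreira \textit{et al.}~\cite{FASDS} showed that the optimal competitive ratio for that problem lies between $2$ and $3$. Inside a pool, we find a core that is lightly loaded at both ports by the counting argument familiar from nonblocking networks~\cite{Clos}.

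\subsection{Scheduling in OCS-based and Hybrid Networks}
Sunflow~\cite{Sunflow} and Reco-Sin~\cite{Reco} schedule one coflow within a factor $2$ on one not-all-stop and one all-stop OCS, respectively. Wang \textit{et al.}~\cite{WSTT} gave an $O(m)$-approximation for the weighted completion time on $m$ OCS cores. Our model and LP come from~\cite{Chen25}. The constant-factor algorithms of~\cite{Chen26} are offline and do not cover circuit reuse. Choosing a type of switch from the size of a flow is an established design principle; see Griner \textit{et al.}~\cite{Griner}. Our pools give a worst-case form of this principle.

\subsection{Online Load Balancing and Oblivious Routing}
The optimal competitive ratio for the makespan is constant on related machines and $\Theta(\log m)$ on unrelated machines~\cite{AAFPW,ANR}. Without reuse, our problem is a case of vector scheduling on unrelated machines with $2N$ dimensions, which admits the ratio $O(\log m+\log N)$~\cite{AAFPW,IKKP}. Circuit reuse corresponds to job classes with setup times. On general unrelated machines, that problem has a logarithmic approximation threshold even offline~\cite{JMM}.

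We borrow several tools. Guessing the optimum by doubling is standard~\cite{AAFPW}. Lemma~\ref{lem:chain} is a version of the grouping used in machine smoothing by Im \textit{et al.}~\cite{IKPS}, and our anchors are the nodes of an interval tree~\cite{Edel}. The lower bound combines an elimination tournament, in the spirit of Azar \textit{et al.}~\cite{ANR}, with a square-root trade-off of the kind found in oblivious routing on directed graphs~\cite{ACFKR,HKRL}.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Network Model}
There are $N$ input ports and $N$ output ports, all attached to each of $m$ non-blocking cores. Core $q$ has rate $r_q>0$ and delay $\delta_q$. An EPS core has $\delta_q=0$ and may share the rate $r_q$ of each port arbitrarily among flows. An OCS core has $\delta_q>0$ and transmits at rate $r_q$ over circuits, which form a matching at all times. No circuit exists initially. Setting up a circuit blocks its two ports (not-all-stop model) or the entire core (all-stop model) for time $\delta_q$.

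\subsection{Traffic Model}
A flow $f$ has a size $d_f>0$, belongs to a coflow, and has a \emph{pair} $e(f)=(i,j)$ consisting of its input and its output. Different coflows may contain flows of the same pair. Let $\mathcal F_v$ be the set of flows at port $v$, and put $p_{fq}=d_f/r_q+\delta_q$. All numbers are rational.

With \emph{circuit reuse}~\cite{Chen25}, a circuit can carry any flows of its pair. \emph{Without reuse}~\cite{Chen26}, it carries data of one flow only. In the latter model we regard every flow as a pair of its own, so that several pairs may join the same two ports. With this convention, Section~\ref{sec:alg} covers both models at once.

\subsection{Problem Formulation}
The cores are known in advance. Flows are revealed one at a time, and each must be assigned to one core before the next is revealed. The cores then transmit their flows, starting at time $0$. The goal is to minimize the time at which the last flow ends. Arrivals over time are treated in Section~\ref{sec:ext}.

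For an assignment, the \emph{load} of port $v$ on core $q$ is
\[
L_{vq}=\sum_{f\in\mathcal F_v\text{ assigned to }q}\frac{d_f}{r_q}+\delta_q\cdot\big|\{e(f): f\in\mathcal F_v\text{ assigned to }q\}\big|.
\]
The following standard fact, proved in Appendix~\ref{app:single}, lets us work with loads.

\begin{lem}\label{lem:single}
If an assignment has maximum load $L$, then every schedule that follows it has makespan at least $L$. A schedule that follows it and has makespan at most $2L$ can be computed in polynomial time. On EPS cores, time $L$ suffices.
\end{lem}

\section{Online Algorithm for Minimizing the Makespan}\label{sec:alg}
We construct a procedure \textsc{Assign}$(T)$ for every guess $T$ of the optimum. It keeps all loads within $O(\alpha(m))T$, and it rejects a flow only if $T$ is too small for one of the two ports of that flow. The online algorithm tries the guesses in increasing order.

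\subsection{LP Relaxation for One Port}
Restricting the relaxation of~\cite{Chen25} to a port $v$ gives the following system $\mathrm{LP}_v(T)$ in nonnegative variables $x_{fq}$ and $y_{eq}$. Here $f$ ranges over $\mathcal F_v$ and $e$ over the pairs at $v$.
\begin{subequations}\label{lp}
\begin{align}
&\textstyle\sum_q x_{fq}=1 &&\forall f,\label{lp:a}\\
&\textstyle\sum_{f}\frac{d_f}{r_q}x_{fq}+\delta_q\sum_e y_{eq}\le T &&\forall q,\label{lp:b}\\
&x_{fq}\le y_{e(f)q} &&\forall f,q,\label{lp:c}\\
&x_{fq}=0\quad\text{if }p_{fq}>T &&\forall f,q.\label{lp:d}
\end{align}
\end{subequations}
Feasibility is preserved when $T$ grows or flows are deleted. Let $T^*$ be the least $T$ for which $\mathrm{LP}_v(T)$ is feasible for every $v$. Let $\OPT_v$ be the optimal makespan of $\mathcal F_v$ alone. By Lemma~\ref{lem:single}, an optimal schedule of $\mathcal F_v$ gives an integral solution of $\mathrm{LP}_v(\OPT_v)$. Hence
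\begin{equation}\label{eq:Tstar}
T^*\le\max_v\OPT_v\le\OPT.
\end{equation}
The LP is used only in the analysis.

\subsection{Bands, Scales, and Pools}
Let $\kappa\ge2$ be the smallest power of two with $\kappa^{\kappa^2}\ge m$, so that $\kappa=\Theta(\alpha(m))$. Put $K=\kappa^2$ and $H=\log_2K$. The \emph{band} of $x>0$ is $\beta(x)=\lfloor\log_\kappa x\rfloor$, and $\beta(0)=-\infty$. The band of a flow is the band of its size.

Fix $T>0$. Procedure \textsc{Assign}$(T)$ uses only the \emph{active} cores, those with $\delta_q\le T$. All sets of cores below consist of active cores. Define
\[
c_q=r_qT,\qquad b_q=r_q\delta_q\le c_q,\qquad t_q=\beta(c_q),\qquad \nu_q=c_q/b_q\ge1\quad\text{(OCS cores only)}.
\]
Thus $c_q$ is the \emph{capacity} of a port on core $q$, $b_q$ is the capacity lost to one circuit setup, and $\nu_q$ is the number of setups that fit in time $T$. We call $t_q$ the band of the core. We write $c(X)$ and $\nu(X)$ for sums over a set $X$, and $W_t$ for the total capacity of the cores of band $t$. A core with $t_q<t-K$ has $c_q<\kappa^{t-K}$, and $m\le\kappa^K$. Therefore
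\begin{equation}\label{eq:tail}
\sum_{t'<t-K}W_{t'}\le\kappa^t\qquad\text{for every integer }t.
\end{equation}

\textbf{Scales.} A \emph{scale} is a number $D=2^z$ with $z\in\mathbb Z$. It stands for the volume over which a pair can amortize a setup. The effective capacity of core $q$ at scale $D$ is
\[
w_q(D)=\frac{c_q\,D}{\max\{D,b_q\}}.
\]
As $D$ grows, $w_q(D)$ does not decrease and $w_q(D)/D$ does not increase. Let $p=\beta(D)$. A core with $t_q<p$ has $b_q\le c_q<D$, so $w_q(D)=c_q$. The cores with $t_q\ge p$ are partitioned into
\[
X(D)=\{q: t_q\ge p,\ b_q\le D\}\qquad\text{and}\qquad Y(D)=\{q: b_q>D\}.
\]
Their total effective capacity is
\[
G(D)=\sum_{q:\,t_q\ge p}w_q(D)=c(X(D))+D\,\nu(Y(D)).
\]

\textbf{Chains.} A \emph{chain} is an ordered list of cores with positive weights $\mu_q$.

\begin{lem}\label{lem:chain}
A chain has disjoint segments such that every nonempty prefix $X$ contains a segment, and the last segment $P$ contained in $X$ satisfies $\mu(X)\le4\mu(P)$.
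\end{lem}
\begin{proof}
The first segment is the first core. Each further segment is the shortest continuation whose weight is at least that of all earlier cores. An incomplete last segment is discarded. Let $U\le\mu(P)$ be the weight before $P$. The part of $X$ after $P$ weighs less than $U+\mu(P)$, so $\mu(X)\le2(U+\mu(P))\le4\mu(P)$.
\end{proof}

We call the segments the \emph{pools} of the chain, and we call $P$ \emph{the pool of $X$}.

\textbf{Anchors.} The \emph{height} $h(a)$ of an integer $a$ is the largest $h\in\{0,\ldots,H\}$ such that $2^h$ divides $a$. Among the integers of maximum height in $[\beta(b_q),t_q]$, the largest is the \emph{anchor} of core $q$. Let $\Gamma_a$ be the set of cores with anchor $a$. For $q\in\Gamma_a$ and $h=h(a)$,
\begin{equation}\label{eq:anchor}
a\le t_q<a+2^h,\qquad\text{and}\qquad \beta(b_q)>a-2^h\ \text{ if }h<H.
\end{equation}
Indeed, $a+2^h$ has height at least $h$, and $a-2^h$ has height greater than $h$ if $h<H$.

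Put $X_a(D)=X(D)\cap\Gamma_a$. Every $q\in X(D)$ has $\beta(b_q)\le\beta(D)\le t_q$. So if $X_a(D)\neq\emptyset$, then
\begin{equation}\label{eq:near}
\beta(D)<a+2^{h(a)},\qquad\text{and}\qquad\beta(D)>a-2^{h(a)}\ \text{ if }h(a)<H.
\end{equation}

\textbf{Pools.} There are three kinds of pools.
\begin{itemize}
\item A \emph{band pool} consists of all cores whose band lies in a given range. The range is either a single integer or a \emph{block} $\{\kappa z,\ldots,\kappa z+\kappa-1\}$ with $z\in\mathbb Z$. The weights are $\mu_q=c_q$.
\item The \emph{circuit pools} are the pools of the chain that lists the OCS cores by non-increasing $b_q$, with weights $\mu_q=\nu_q$. Every $Y(D)$ is a prefix of this chain.
\item The \emph{anchor pools} of $a$ are the pools of two chains on $\Gamma_a$, with weights $\mu_q=c_q$. The first chain is ordered by non-decreasing $b_q$ and the second by non-increasing $c_q$. If $\beta(D)\le a$, then $X_a(D)=\{q\in\Gamma_a:b_q\le D\}$, and we regard it as a prefix of the first chain. Otherwise $X_a(D)=\{q\in\Gamma_a:t_q\ge\beta(D)\}$, and we regard it as a prefix of the second.
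\end{itemize}
Pools from different ranges or chains count as different pools even if they contain the same cores. Every core lies in at most five pools.

For integers $s\le p$, let $B(s,p)$ be the largest capacity of a band pool whose range lies in $\{s,\ldots,p-1\}$, or $0$ if there is none. Let
\[
S(D)=\max_a\,2^{-h(a)/2}\,c(X_a(D)).
\]
The factor $2^{-h(a)/2}$ discounts high anchors, whose cores are needed by many bands.

\begin{lem}\label{lem:share}
(a) $\sum_{t=s}^{p-1}W_t\le3\kappa B(s,p)$. \ (b) $c(X(D))\le6\kappa S(D)$.
\end{lem}
\begin{proof}
(a) Assume that the sum is positive, and let $t$ be the largest index in it with $W_t>0$. The integers from $\max\{s,t-K\}$ to $t$ form at most $\kappa$ blocks and at most $2\kappa-2$ further integers. Each of these pieces has capacity at most $B(s,p)$. By~\eqref{eq:tail}, the lower bands contribute at most $\kappa^t\le W_t\le B(s,p)$.

(b) For $h<H$, integers of height $h$ are $2^{h+1}$ apart. By~\eqref{eq:near}, at most one of them has $X_a(D)\neq\emptyset$. These anchors contribute at most $\sum_{h<H}2^{h/2}S(D)\le3\kappa S(D)$. Let $a$ be the largest integer of height $H$ with $X_a(D)\ne\emptyset$, if one exists. The anchors $a$ and $a-K$ contribute at most $\kappa S(D)$ each. By~\eqref{eq:anchor}, cores with an anchor at most $a-2K$ have $t_q<a-K$. By~\eqref{eq:tail}, they contribute at most $\kappa^a\le c(X_a(D))\le\kappa S(D)$.
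\end{proof}

\subsection{Selecting a Pool}
Let $D$ be a scale, let $p=\beta(D)$, and let $s\le p$ be an integer such that some active core has $t_q\ge s$. The pool $P(s,D)$ for flows of band $s$ at scale $D$ is given by the first applicable rule. Ties are broken in a fixed way.
\begin{itemize}
\item[(R1)] If $B(s,p)>G(D)/\kappa$, take a band pool attaining $B(s,p)$.
\item[(R2)] If $D\,\nu(Y(D))\ge G(D)/\kappa$, take the pool of $Y(D)$.
\item[(R3)] Take the pool of $X_a(D)$ for an anchor $a$ attaining $S(D)$.
\end{itemize}
If $G(D)=0$, then some core has $s\le t_q<p$, and (R1) applies. Hence $Y(D)\neq\emptyset$ under (R2). Under (R3), $c(X(D))\ge G(D)/2>0$, and Lemma~\ref{lem:share}(b) gives
\begin{equation}\label{eq:R3}
D\,\nu(Y(D))<G(D)/\kappa\le12\,S(D).
\end{equation}
Thus $P(s,D)$ is well defined and nonempty. All its cores have $t_q\ge s$. They all have $b_q>D$ under (R2), and they all have $b_q\le D$ under (R1) and (R3).

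We also define the threshold
\[
\theta(s,D)=\max\{B(s,p),\,G(D)/\kappa\}.
\]
It equals $c(P(s,D))$ if $P(s,D)$ is a band pool, and $G(D)/\kappa$ otherwise. In particular, \emph{$\theta(s,D)$ is determined by $D$ and $P(s,D)$}.

\subsection{Assigning Flows}
Algorithm~\ref{alg:assign} keeps a counter $V(e,D,P)$ of the volume that pair $e$ has sent to pool $P$ at scale $D$. A flow starts at the scale of its own size and moves up while it meets full counters.

Time is reserved in \emph{slots}. A slot opened by flow $f$ on core $q$ pays for one setup, for $f$ itself, and for a \emph{reserve} of $b_q$ further units of data of the same pair. Its \emph{length}, in units of $T$, is therefore $(d_f+2b_q)/c_q$. The variable $R^P_{vq}$ is the total length of the slots of pool $P$ at port $v$ on core $q$. All counters and variables start at $0$. We set $\Lambda=28000\kappa$.

\begin{algorithm}[!ht]
\caption{\textsc{Assign}$(T)$}\label{alg:assign}
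\begin{algorithmic}[1]
\REQUIRE a flow $f$ of pair $e=(i,j)$ with $\min_qp_{fq}\le T$
\STATE $s\leftarrow\beta(d_f)$; $D\leftarrow2^{\lfloor\log_2d_f\rfloor}$.
\WHILE{$V(e,D,P(s,D))\ge D$}
\STATE $D\leftarrow2D$.
\ENDWHILE
\STATE $P\leftarrow P(s,D)$.\label{line:pool}
\IF{$e$ has a slot in $P$ and its latest slot in $P$ has unused reserve at least $d_f$}
\STATE Assign $f$ to the core of that slot and subtract $d_f$ from the reserve.
\ELSE
\STATE Choose $q\in P$ minimizing $R^P_{iq}+R^P_{jq}$.
\STATE If this minimum exceeds $2\Lambda$, \textbf{reject} $f$ and stop without changing the state.
\STATE Assign $f$ to $q$ and open a slot of $e$ in $P$ on $q$ with reserve $b_q$.
\STATE Add $(d_f+2b_q)/c_q$ to $R^P_{iq}$ and to $R^P_{jq}$.
\ENDIF
\STATE Add $d_f$ to $V(e,D,P)$. \COMMENT{$f$ is accepted into $P$ at scale $D$}
\end{algorithmic}
\end{algorithm}

Since $\kappa$ is a power of two, the initial scale has band $s$. The requirement on $f$ provides an active core with $c_q\ge d_f$. Hence all pools used by the procedure are defined.

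The \emph{online algorithm} maintains a separate copy of \textsc{Assign}$(T)$ for each $T=2^z$, $z\in\mathbb Z$, created when first needed. It offers an arriving flow $f$ to the copies with $T\ge\min_qp_{fq}$, in increasing order, until one accepts.

\subsection{Analysis}
Fix a copy \textsc{Assign}$(T)$, a moment between two flows, and a pool $P$. Let $\mathcal E$ be the set of pairs with a flow accepted into $P$, and assume $\mathcal E\ne\emptyset$. For $e\in\mathcal E$, let $D_e$ be the largest scale at which a flow of $e$ was accepted into $P$, and let $f_e$ be such a flow. Put
\[
p_e=\beta(D_e),\qquad\theta_e=\theta(\beta(d_{f_e}),D_e),\qquad
u_e=\begin{cases}1&\text{if $P$ is a circuit pool,}\\ D_e&\text{otherwise.}\end{cases}
\]
We first show that pair $e$ uses $O(u_e)$ of the weight of $P$. We then bound the sum of the $u_e$ at a port by comparison with the LP.

\begin{lem}\label{lem:usage}
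For $e\in\mathcal E$, the sum over the slots of $e$ in $P$ of the length of the slot times the weight of its core is at most $20u_e$.
\end{lem}
\begin{proof}
A flow accepted at scale $D$ has size less than $2D$ and finds its counter below $D$. Thus $V(e,D,P)<3D$ for all $D$, and the total volume $V$ of $e$ in $P$ is less than $6D_e$.

Let the slots be opened, in order, by flows of sizes $d_1,\ldots,d_k$ on cores $q_1,\ldots,q_k$. For $l<k$, the size $d_{l+1}$ and the flows placed in the reserve of slot $l$ together exceed $b_{q_l}$. No flow is counted for two values of $l$, so $\sum_{l<k}b_{q_l}\le V$.

If $P$ is not a circuit pool, then $b_{q_k}\le D_e$, and the weighted sum is $\sum_l(d_l+2b_{q_l})\le3V+2D_e\le20D_e$. If $P$ is a circuit pool, then all $b_{q_l}>D_e$, so $k\le6$. The weighted sum is $\sum_l(d_l/b_{q_l}+2)\le6+12$.
\end{proof}

A pair reaches a large scale only after sending a comparable volume. That volume may consist of flows much smaller than $f_e$, which the optimum can place on slower cores. The next lemma bounds the capacity of those cores.

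\begin{lem}\label{lem:witness}
For every $e\in\mathcal E$, there are an integer $s_e\le\beta(d_{f_e})$ and a set $A_e$ of accepted flows of $e$, all of band at least $s_e$ and of total size at least $D_e/2$, such that
\begin{equation}\label{eq:light}
W_t\le2\theta_e\quad\text{for }s_e\le t<p_e,\qquad\text{and}\qquad\sum_{t=s_e}^{p_e-1}W_t\le7\kappa\theta_e.
\end{equation}
\end{lem}
\begin{proof}
Write $s=\beta(d_{f_e})$ and $D=D_e$. If $D$ is the initial scale of $f_e$, take $A_e=\{f_e\}$ and $s_e=s=p_e$.

Otherwise, put $P'=P(s,D/2)$ and $p'=\beta(D/2)\in\{p_e-1,p_e\}$. Flow $f_e$ found $V(e,D/2,P')\ge D/2$. Let $A_e$ be the set of flows then recorded in this counter, and let $s_e$ be the smallest band in $A_e\cup\{f_e\}$. Then $P(s_e,D/2)=P'$. As the threshold is determined by the scale and the pool,
\[
B(s_e,p')\le\theta(s_e,D/2)=\theta(s,D/2).
\]
We claim that $\theta(s,D/2)\le2\theta_e$. Clearly $B(s,p')\le B(s,p_e)\le\theta_e$. If $p'=p_e$, then $G(D/2)\le G(D)\le\kappa\theta_e$. If $p'=p_e-1$, then $s\le p'$ gives $W_{p'}\le B(s,p_e)\le\theta_e$, and so $G(D/2)\le G(D)+W_{p'}\le2\kappa\theta_e$. This proves the claim.

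Hence each of the bands $s_e,\ldots,p'-1$ has capacity at most $2\theta_e$, and their total is at most $6\kappa\theta_e$ by Lemma~\ref{lem:share}(a). If $p'<p_e$, the remaining band $p'$ has capacity at most $\theta_e$.
\end{proof}

Define the \emph{price} of an active core $q$ by
\begin{equation}\label{eq:price}
\pi_q=\max\Big\{u_e\,\frac{w_q(D_e)}{D_e}\ :\ e\in\mathcal E,\ s_e\le t_q\Big\},
\end{equation}
with $\pi_q=0$ if the set is empty. The price measures how much of the traffic of $P$ the optimum could move to core $q$. The following lemma is the main step of the analysis.

\begin{lem}\label{lem:price}
$\sum_q\pi_q\le700\,\kappa\,\mu(P)$.
\end{lem}
\begin{proof}
\emph{Case 1: $P$ is a band pool.} Here $\theta_e=c(P)$ for all $e$. Fix an integer $t$ in the range of $P$. Then $s_e\le t<p_e$ for all $e$.

Let $e$ have the largest $D_e$. The cores with $t_q\ge t$ have total price at most
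\[
\sum_{q:\,t_q\ge t}w_q(D_e)\le\sum_{t'=s_e}^{p_e-1}W_{t'}+G(D_e)\le8\kappa\,c(P).
\]
A core with $t_q<t$ has price at most $c_q$, and has price $0$ unless $t_q\ge\min_{e'}s_{e'}$. By~\eqref{eq:light} for a pair attaining this minimum, these cores contribute at most $7\kappa\,c(P)$. The total is at most $15\kappa\,c(P)$.

\medskip
\emph{Case 2: $P$ is a circuit pool.} Here $\theta_e=G(D_e)/\kappa$ for all $e$. Put
\[
D_0=\min_eD_e,\qquad p_0=\beta(D_0),\qquad G_0=G(D_0),\qquad M=\nu(Y(D_0)).
\]
Rule (R2) and Lemma~\ref{lem:chain} give $G_0\le\kappa D_0M$ and $1\le M\le4\nu(P)$. For $D\ge D_0$, every core counted in $G(D)$ lies in $X(D_0)\cup Y(D_0)$. Using $w_q(D)\le c_q$ on the first set and $w_q(D)\le D\nu_q$ on the second, we get
\begin{equation}\label{eq:growth}
G(D)\le G_0+DM.
\end{equation}

Every core satisfies $\pi_q\le w_q(D_0)/D_0$. So the cores with $t_q\ge p_0$ contribute at most $G_0/D_0\le\kappa M$. By~\eqref{eq:tail}, the cores with $t_q<p_0-K$ contribute at most $\kappa^{p_0}/D_0\le1\le M$.

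There remain the $K$ bands $t$ with $p_0-K\le t<p_0$. Such a band contributes either nothing or $W_t/D_{e_t}$ for some pair $e_t$ with $s_{e_t}\le t$. We divide the contributing bands into two groups.
\begin{itemize}
\item If $D_{e_t}M>G_0$, then $\theta_{e_t}\le2D_{e_t}M/\kappa$ by~\eqref{eq:growth}. By~\eqref{eq:light}, the band contributes at most $4M/\kappa$. All these bands together contribute at most $4\kappa M$.
\item If $D_{e_t}M\le G_0$, then $\theta_{e_t}\le2G_0/\kappa$. Let $t$ be the lowest band of this group. The whole group lies between $s_{e_t}$ and $p_{e_t}-1$, so its capacity is at most $14G_0$ by~\eqref{eq:light}. It contributes at most $14G_0/D_0\le14\kappa M$.
\end{itemize}
The total is at most $20\kappa M\le80\kappa\,\nu(P)$.

\medskip
\emph{Case 3: $P$ is an anchor pool of $a$.} Put $\ell=2^{h(a)}\le K$ and $\bar S=4c(P)/\sqrt\ell$. For every $e$, the anchor $a$ attains $S(D_e)$, and $P$ is the pool of $X_a(D_e)$. Lemma~\ref{lem:chain} and~\eqref{eq:R3} give
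\begin{equation}\label{eq:case3}
S(D_e)\le\bar S,\qquad D_e\,\nu(Y(D_e))\le\theta_e=G(D_e)/\kappa\le12\bar S.
\end{equation}

First consider the cores with $t_q\ge a+\ell$. By~\eqref{eq:near}, they have $t_q>p_e$ for all $e$. They contribute at most $G(\max_eD_e)\le12\kappa\bar S$.

Next consider the cores with $t_q<a-\ell$. If $h(a)<H$, then~\eqref{eq:near} gives $t_q<p_e$ for all $e$. By~\eqref{eq:light} for the pair with the smallest $s_e$, these cores contribute at most $84\kappa\bar S$. If $h(a)=H$, then $\ell=K$, and by~\eqref{eq:tail} they contribute at most $\kappa^a\le c(P)\le\kappa\bar S$.

There remain the $2\ell$ bands $t$ with $a-\ell\le t<a+\ell$. Let $Z$ be the set of cores of these bands that lie in $\bigcup_eX(D_e)$. For a band $t$ with a positive contribution, let $e$ have the largest $D_e$ subject to $s_e\le t$. Then $\pi_q=w_q(D_e)$ throughout the band. If $t<p_e$, the band contributes $W_t\le24\bar S$ by~\eqref{eq:light} and~\eqref{eq:case3}. If $t\ge p_e$, its cores in $Y(D_e)$ contribute at most $12\bar S$ by~\eqref{eq:case3}, and its other cores lie in $Z$. Hence the $2\ell$ bands contribute at most $48\ell\bar S+c(Z)$.

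To bound $c(Z)$, consider an anchor $a'$ of height $h'$. Each set $X_{a'}(D_e)$ is a prefix of one of two chains and has capacity at most $2^{h'/2}\bar S$. Their union therefore has capacity at most $2\cdot2^{h'/2}\bar S$. If $Z$ meets $\Gamma_{a'}$, then $a-\ell-2^{h'}<a'<a+\ell$ by~\eqref{eq:anchor}. This interval contains at most $2\ell\,2^{-h'}+2$ multiples of $2^{h'}$. Since $\sum_{z\ge0}2^{-z/2}<3.5$,
\[
c(Z)\le4\bar S\sum_{h'=0}^{H}\big(\ell\,2^{-h'/2}+2^{h'/2}\big)\le14(\ell+\kappa)\bar S.
\]
Adding all parts and using $1\le\sqrt\ell\le\kappa$, we obtain
\[
\sum_q\pi_q\le(110\kappa+62\ell)\bar S=4c(P)\Big(\frac{110\kappa}{\sqrt\ell}+62\sqrt\ell\Big)\le688\,\kappa\,c(P).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:accept}
If $\mathrm{LP}_i(T)$ and $\mathrm{LP}_j(T)$ are feasible for the flows revealed so far, then \textsc{Assign}$(T)$ does not reject the current flow from $i$ to $j$.
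\end{lem}
\begin{proof}
Let $P$ be the pool chosen for the flow, and consider the state just before the flow is offered. If no flow has been accepted into $P$, then all $R^P_{vq}$ are zero and there is no rejection. Otherwise, let $v\in\{i,j\}$, let $\mathcal E_v$ be the set of pairs of $\mathcal E$ at $v$, and let $(x,y)$ solve $\mathrm{LP}_v(T)$.

For $e\in\mathcal E_v$, let $V_e\ge D_e/2$ be the total size of $A_e$, and put $z_{eq}=\sum_{f\in A_e}d_fx_{fq}/V_e$. By~\eqref{lp:a} and~\eqref{lp:c}, $\sum_qz_{eq}=1$ and $z_{eq}\le y_{eq}$. Dividing~\eqref{lp:b} by $T$ gives, for every active core $q$,
\begin{equation}\label{eq:port}
1\ \ge\sum_{e\in\mathcal E_v}z_{eq}\frac{V_e+b_q}{c_q}\ \ge\sum_{e\in\mathcal E_v}z_{eq}\frac{\max\{D_e,b_q\}}{2c_q}\ =\sum_{e\in\mathcal E_v}z_{eq}\frac{D_e}{2w_q(D_e)}.
\end{equation}
If $z_{eq}>0$, then by~\eqref{lp:d} core $q$ is active and $c_q\ge d_f$ for some $f\in A_e$. So $t_q\ge s_e$, and $\pi_q\ge u_ew_q(D_e)/D_e$. Multiplying~\eqref{eq:port} by $\pi_q$ and summing over the active cores yields $\sum_{e\in\mathcal E_v}u_e\le2\sum_q\pi_q$. By Lemmas~\ref{lem:usage} and~\ref{lem:price},
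\[
\sum_{q\in P}\mu_qR^P_{vq}\le20\sum_{e\in\mathcal E_v}u_e\le28000\,\kappa\,\mu(P)=\Lambda\,\mu(P).
\]
This holds for both ports, so some $q\in P$ has $R^P_{iq}+R^P_{jq}\le2\Lambda$.
\end{proof}

\begin{thm}\label{thm:upper}
On every network of $m$ EPS and OCS cores, with or without circuit reuse, the online algorithm has makespan $O(\alpha(m))\,T^*$. In particular, it is $O(\alpha(m))$-competitive. It is deterministic, runs in polynomial time, and reads only the state of the two ports of the arriving flow.
\end{thm}
\begin{proof}
Let $\hat T<2T^*$ be the smallest power of two that is at least $T^*$. Every flow has $\min_qp_{fq}\le T^*$ by~\eqref{lp:a} and~\eqref{lp:d}. By Lemma~\ref{lem:accept}, it is accepted by a copy with $T\le\hat T$.

A flow of band $s$ is placed on a core with $c_q\ge\kappa^s>d_f/\kappa$, so every slot has length at most $\kappa+2$. The rejection rule thus keeps $R^P_{vq}\le2\Lambda+\kappa+2$. The slots pay for all data and all circuits, and every core lies in at most five pools. Hence copy $T$ adds at most $5(2\Lambda+\kappa+2)T$ to any load. The powers of two up to $\hat T$ sum to $2\hat T<4T^*$. The maximum load is therefore at most $20(2\Lambda+\kappa+2)T^*=O(\kappa)T^*$. Lemma~\ref{lem:single} and~\eqref{eq:Tstar} give the guarantee.

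Since $T^*\le\sum_f\min_qp_{fq}$, a flow visits polynomially many copies. In each copy, its scale stays below twice the total volume of its pair, so it visits polynomially many scales. Each pool is found by sorting and summing. All counters and slots that the flow reads belong to its own pair or to one of its two ports.
\end{proof}

\section{Lower Bounds for the Makespan}\label{sec:lower}

\subsection{Two Networks}
Assume $m\ge512$, and let $g\ge2$ be the largest integer with $2g^{2g^2}\le m$. Then $g=\Theta(\alpha(m))$. Table~\ref{tab:hard} defines one network for each circuit model. It has one core called the \emph{hub} and $g^2$ \emph{tiers} of further cores, for a total of at most $2g^{2g^2}$ cores. To reach exactly $m$ cores, we add cores with the parameters that a tier $g^2+1$ would have. Traffic comes in \emph{bundles}. The flows of a bundle join the same two ports, and different bundles join different pairs of ports.

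\begin{table}[!ht]
\caption{The networks and bundles of the lower bounds ($t=1,\ldots,g^2$).}
\label{tab:hard}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
 & With circuit reuse & Without reuse \\ \hline
Hub & OCS, delay $1/g$, rate $g^{g^2+1}$ & EPS, rate $g$ \\ \hline
Tier $t$ & $g^{2t}$ EPS cores, rate $g^{-t}$ & $g^t$ OCS cores, delay $1$, rate $g^{-t}$ \\ \hline
$t$-bundle & $g^{2t}$ flows of size $g^{-t}$ & $g^t$ flows of size $g^{-t}$ \\ \hline
\end{tabular}
\end{table}

The \emph{hub share} of a bundle is the fraction of its flows that are assigned to the hub.

\begin{lem}\label{lem:bundle}
Both networks have the following properties.
\begin{itemize}
\item[(a)] A $t$-bundle can be spread over tier $t$ so that it adds at most $2$ to each load. Placed entirely on the hub, it adds at most $2/g$.
\item[(b)] A bundle with hub share $\sigma$ adds at least $\sigma/g$ to the load of its input on the hub.
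\item[(c)] If an output receives $g$ $t$-bundles with hub shares $\sigma_1,\ldots,\sigma_g$, and the maximum load is $L$, then $\sum_l(1-\sigma_l)\le2L$.
\end{itemize}
\end{lem}
\begin{proof}
For (a), put one flow on each core of tier $t$. On the hub, transmission takes at most $1/g$, and so does the setup. For (b), any positive share costs a setup of $1/g$ in the first network. In the second, the hub carries volume $\sigma$ at rate $g$.

Part (c) is trivial if $L\ge g$. Otherwise no flow of a $t$-bundle uses a tier above $t$ or an added core, where it would take time at least $g$. In the first network, tiers $1,\ldots,t$ have total rate at most $2g^t$, and they deliver volume $g^t\sum_l(1-\sigma_l)$ to the output. In the second, they have at most $2g^t$ cores, each carrying at most $L$ flows of this output, and they deliver $g^t\sum_l(1-\sigma_l)$ flows. In both cases $g^t\sum_l(1-\sigma_l)\le2g^tL$.
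\end{proof}

An output with many bundles of one type needs the hub, whereas an input with one bundle of each type needs the tiers. Both lower bounds exploit this conflict.

\subsection{Analysis}
\begin{thm}\label{thm:lower}
For $m\ge512$, every randomized algorithm for immediate non-splitting assignment has competitive ratio at least $g/12=\Omega(\alpha(m))$ on some network with $m$ cores and $N\le\sqrt m$. With circuit reuse, this network has exactly one OCS core. Without reuse, it has exactly one EPS core, and its OCS cores have equal delays.
\end{thm}
\begin{proof}
We define a random input with $N=g^{g^2}$ and $g^2$ rounds. Initially all inputs are alive. In round $t$, the alive inputs are divided, in order of their indices, into groups of $g$. Each group gets a new output, and every member sends a $t$-bundle to it. After these flows are assigned, one member of each group, chosen uniformly and independently, stays alive. One input $i^*$ survives all rounds, and fewer than $N$ outputs are used.

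Offline, spread the bundle of each survivor of round $t$ over tier $t$, and put all other bundles on the hub. A port then has at most one bundle on each tier. An input has at most one bundle on the hub, and an output has $g-1$. By Lemma~\ref{lem:bundle}(a), all loads are at most $2$. Hence $\OPT\le4$ for every outcome.

Fix a deterministic algorithm, and let $L$ be its final maximum load. Let $\sigma_t$ be the hub share of the bundle of $i^*$ in round $t$. The survivors of rounds $1,\ldots,t-1$ determine the assignments of round $t$. Conditioned on these survivors, $i^*$ is uniform among the inputs alive in round $t$. So $\E[1-\sigma_t]$ is the expected average of $1-\sigma$ over all bundles of that round. By Lemma~\ref{lem:bundle}(c), this average is always at most $2L/g$. Lemma~\ref{lem:bundle}(b) now gives
\[
\E[L]\ge\frac1g\sum_{t=1}^{g^2}\E[\sigma_t]\ge g\Big(1-\frac{2\,\E[L]}{g}\Big)=g-2\,\E[L].
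\]
Thus $\E[L]\ge g/3$. Averaging over random bits gives the same bound for a randomized algorithm. Some fixed input therefore forces expected makespan at least $g/3$, while $\OPT\le4$.
\end{proof}

The proof also applies if the algorithm sees a whole round before assigning it. Revealing the traffic coflow by coflow therefore does not avoid the bound.

\begin{thm}\label{thm:gap}
With or without circuit reuse, the supremum of $\OPT/\max_v\OPT_v$ over all non-splitting instances with $m$ cores is $\Theta(\alpha(m))$.
\end{thm}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and~\eqref{eq:Tstar}. For the lower bound, take $g$ inputs and $g^2$ outputs, and let every input send a $t$-bundle to output $t$ for each $t$. An input alone can use the tiers, and an output alone can use the hub, with loads at most $2$. Hence $\OPT_v\le4$ for all $v$.

Consider an assignment of the whole traffic with maximum load $L$. By Lemma~\ref{lem:bundle}(c), the hub shares sum to at least $g^2(g-2L)$. At some input they sum to at least $g(g-2L)$. Lemma~\ref{lem:bundle}(b) gives $L\ge g-2L$, so $\OPT\ge g/3$.
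\end{proof}

\subsection{The Greedy Heuristic}
Greedy-R~\cite{Chen25} takes the flows by non-increasing size. It assigns a flow from $i$ to $j$ to a core minimizing $\max\{L_{iq},L_{jq}\}+\Delta_q$. Here $\Delta_q$ is the transmission time of the flow, plus $\delta_q$ if its pair has no circuit on $q$ yet.

\begin{prop}\label{prop:greedy}
For every $m$, Greedy-R has approximation ratio at least $m/8$ on an instance with $m$ OCS cores, one coflow, and $O(4^m)$ ports.
\end{prop}
\begin{proof}
Let $A=12\cdot4^m$. Core $q\in\{1,\ldots,m\}$ has rate $2^q$ and delay $2^q/A$. For $k=1,\ldots,m$, there are $A2^{-k}$ flows of type $k$, each of size $4^k/A$. All flows leave input $1$, and their outputs are distinct. A flow of type $k$ takes time $(2^{2k-q}+2^q)/A$ on core $q$. This time is at least $2^{k+|q-k|}/A$ and at most $1/12$. Sending type $k$ through core $k$ gives $\OPT\le2$.

Greedy-R minimizes the resulting load of input $1$. So the loads of input $1$ on any two cores never differ by more than $1/12$. While type $k$ is assigned, some core gains load at least $1/3$. Otherwise fewer than $\frac13\sum_qA2^{-k-|q-k|}\le A2^{-k}$ flows would have been placed. Each type thus raises the maximum load by at least $1/3-1/12=1/4$, and the makespan is at least $m/4$.
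\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Scheduling with Release Times}
Suppose that coflow $k$ is revealed at its release time $a_k$, and that its flows must be assigned at that time. We use the batching method of Shmoys \textit{et al.}~\cite{SWW}.

\begin{coro}\label{coro:release}
With release times and immediate non-splitting assignment, the optimal competitive ratio for the makespan over networks with $m$ cores is $\Theta(\alpha(m))$, with or without circuit reuse.
\end{coro}
\begin{proof}
Assign the flows by the online algorithm, and let $L=O(\kappa)T^*$ be the final maximum load. Whenever a core is idle and has waiting flows, it schedules all of them as one batch by Lemma~\ref{lem:single}. A batch has loads at most $L$ and lasts at most $2L$. After the last release, a core finishes its current batch and at most one more. The makespan is at most $\max_ka_k+4L$, while $\OPT\ge\max\{\max_ka_k,T^*\}$.

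For the lower bound, release round $t$ of Theorem~\ref{thm:lower} at time $t/g^2$. Then $\OPT\le5$, and the expected maximum load is still at least $g/3$.
\end{proof}

\subsection{Total Weighted Completion Time}
Let coflow $k$ have weight $\omega_k>0$ and completion time $C_k$. The next result is offline. It replaces the linear dependence on $m$ in~\cite{Chen25} by $\alpha(m)$.

\begin{coro}\label{coro:wct}
With circuit reuse and arbitrary release times, non-splitting scheduling to minimize $\sum_k\omega_kC_k$ has a deterministic polynomial-time $O(\alpha(m))$-approximation.
\end{coro}
\begin{proof}
We use the following outcome of the interval-indexed LP and the grouping in~\cite[Section~5]{Chen25}. After scaling time, one can compute in polynomial time a group index $l(f)\ge1$ for every flow such that:
\begin{itemize}
\item $a_k\le2^{l(f)}$ for every flow $f$ of coflow $k$;
\item $\sum_k\omega_k\max_{f\in k}2^{l(f)}$ is at most four times the optimal weighted completion time;
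\item the flows of group $l$ have values $(x,y)\ge0$ that satisfy \eqref{lp:b}--\eqref{lp:d} at every port with $T=2^l$, and $\sum_qx_{fq}\ge1/2$.
\end{itemize}
Normalizing $x$ and doubling $y$ shows that group $l$ has $T^*\le2^{l+1}$. By Theorem~\ref{thm:upper}, it can be scheduled in time $\rho\,2^l$, where $1\le\rho=O(\kappa)$. Run this schedule during $[\rho\,2^l,\rho\,2^{l+1})$. These windows are disjoint and respect the release times, so the ratio is at most $8\rho$.
\end{proof}

\subsection{Discussion of the Guarantees}
\textbf{What causes the loss.} In the model of~\cite{Chen25}, a growing ratio needs both reconfiguration delays and the ban on splitting. The following is proved in Appendix~\ref{app:const}.

\begin{prop}\label{prop:const}
(a) If all cores are EPS, immediate non-splitting assignment has a deterministic $36$-competitive algorithm for the makespan.
(b) On any network with circuit reuse, there is a deterministic algorithm that splits and assigns each flow on arrival and is $O(1)$-competitive against the optimal makespan with splitting.
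\end{prop}

\textbf{Limits of the results.} Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the order of growth of the ratio, but not its leading constant. Our proof gives a ratio of about $2.3\cdot10^6\kappa$, which is not a useful numerical bound for present-day values of $m$, and we report no simulations. The lower-bound networks have rates that differ by a polynomial factor in $m$. We do not claim that the offline bound of Corollary~\ref{coro:wct} is tight.

\section{Concluding Remarks}\label{sec:concl}
Assigning unsplittable flows on arrival to $m$ heterogeneous EPS and OCS cores costs a factor $\Theta(\sqrt{\log m/\log\log m})$ in the worst-case makespan. A deterministic rule that reads only the two ports of each flow attains this bound. Randomization and a global view improve it by at most a constant factor. The same factor separates the optimum from per-port lower bounds, and with circuit reuse a single optical core is enough to create it.

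Two questions remain. The first is the optimal competitive ratio for the total weighted completion time under immediate assignment. The second is whether one can compute, for each given set of cores, an online rule whose ratio is close to the best possible for those cores.

\appendix
\section{Single-Core Schedules}\label{app:single}
\begin{proof}[Proof of Lemma~\ref{lem:single}]
The transmissions of a port on core $q$ take at least its volume divided by $r_q$. On an OCS core, the port also needs one setup per pair, and setups overlap neither with each other nor with its transmissions. This gives the lower bound.

On an EPS core, send every flow $f$ at the constant rate $d_f/L$. On an OCS core, we round demands to multiples of the delay as in~\cite{Reco}. Replace a pair of volume $V$ by $\lceil V/(r_q\delta_q)\rceil$ parallel edges. The resulting bipartite multigraph has maximum degree at most $L/\delta_q$. By K\H{o}nig's theorem, it is a union of at most $L/\delta_q$ matchings. Set up each matching in time $\delta_q$ and hold it for time $\delta_q$. This is valid in both OCS models and takes at most $2L$. A Birkhoff--von Neumann decomposition finds the matchings, with their multiplicities, in polynomial time.
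\end{proof}

\section{Settings with a Constant Ratio}\label{app:const}
\begin{proof}[Proof of Proposition~\ref{prop:const}]
Both algorithms keep the slots, the rejection rule, and the copies for $T=2^z$. They change $\Lambda$ and replace lines 1--\ref{line:pool} of Algorithm~\ref{alg:assign}.

(a) Use one chain, ordered by non-increasing $c_q$ and weighted by $c_q$. A flow $f$ uses the pool of the prefix $\{q:c_q\ge d_f\}$. Suppose that $\mathrm{LP}_v(T)$ is feasible. Its solution places all flows of $v$ that use a pool $P$ inside the longest prefix whose pool is $P$. By Lemma~\ref{lem:chain}, their total size is at most $4c(P)$. Hence no copy with $T\ge T^*$ rejects when $\Lambda=4$. A slot has length at most $1$, and a core lies in at most one pool. So copy $T$ adds at most $9T$ to a load. The maximum load, which is the makespan, is at most $36T^*$.

(b) Let $C$ be the optimal makespan with splitting. For a flow $f$, let $T_f$ be the smallest power of two that is at least $\max\{d_f/\sum_qr_q,\ \min_q\delta_q\}$. This maximum is at most $C$. Cut $f$ into pieces of size at most $T_f\min_qr_q$, and offer each piece to the copies $T\ge T_f$ in increasing order. Each of these copies has an active core, and all slots have length at most $3$.

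Use two chains: the chain of the circuit pools, and the chain of all active cores by non-decreasing $b_q$ with weights $c_q$. For a piece of pair $e$, let $D$ be the smallest scale that is at least the size of the piece plus the volume of $e$ already accepted by the copy. Put $X'(D)=\{q:b_q\le D\}$. The piece uses the pool of $X'(D)$ if $c(X'(D))\ge D\,\nu(Y(D))$, and the pool of $Y(D)$ otherwise.

Fix a pool $P$ and define $D_e$ and $u_e$ as before. Pair $e$ has volume at most $D_e$ in $P$, so the proof of Lemma~\ref{lem:usage} applies. The total volume $V_e$ of $e$ exceeds $D_e/2$. Put $\pi_q=\max_eu_ew_q(D_e)/D_e$. A single pair attains this maximum for all $q$: the one with the smallest $D_e$ for a circuit pool, and the one with the largest $D_e$ otherwise. Since $\sum_qw_q(D)=c(X'(D))+D\,\nu(Y(D))$, the selection rule and Lemma~\ref{lem:chain} give $\sum_q\pi_q\le8\mu(P)$.

For $T\ge C$, let $z_{eq}$ be the fraction of the volume of $e$ that an optimal splitting schedule sends through $q$. Only active cores have $z_{eq}>0$, and~\eqref{eq:port} holds. As in Lemma~\ref{lem:accept}, the copy does not reject when $\Lambda=20\cdot2\cdot8=320$. Each core lies in at most two pools, so all loads are at most $4\cdot2\,(2\Lambda+3)\,C$. Lemma~\ref{lem:single}, applied to the pieces, completes the proof.
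\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AAFPW} J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts, ``On-line routing of virtual circuits with applications to load balancing and machine scheduling,'' \emph{J. ACM}, vol.~44, no.~3, 1997.
\bibitem{ACFKR} Y.~Azar, E.~Cohen, A.~Fiat, H.~Kaplan, and H.~R\"acke, ``Optimal oblivious routing in polynomial time,'' in \emph{Proc. STOC}, 2003.
\bibitem{ANR} Y.~Azar, J.~Naor, and R.~Rom, ``The competitiveness of on-line assignments,'' \emph{J. Algorithms}, vol.~18, no.~2, 1995.
\bibitem{Chen25} C.-Y. Chen, ``Non-splitting coflow scheduling with provable guarantees in heterogeneous parallel networks,'' arXiv:2501.09293.
\bibitem{Chen26} C.-Y. Chen, ``Constant-factor approximation for non-splitting coflow scheduling in heterogeneous parallel networks via iterative relaxation,'' arXiv:2610.39564, 2026.
\bibitem{CS12} M.~Chowdhury and I.~Stoica, ``Coflow: A networking abstraction for cluster applications,'' in \emph{Proc. HotNets}, 2012.
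\bibitem{Clos} C.~Clos, ``A study of non-blocking switching networks,'' \emph{Bell Syst. Tech. J.}, vol.~32, no.~2, 1953.
\bibitem{Edel} H.~Edelsbrunner, ``A new approach to rectangle intersections, Part I,'' \emph{Int. J. Comput. Math.}, vol.~13, 1983.
\bibitem{FASDS} M.~Ferreira, N.~Atre, J.~Sherry, M.~Dinitz, and J.~L. Sobrinho, ``Minimum congestion routing of unsplittable flows in data-center networks,'' arXiv:2505.03908, 2025.
\bibitem{Griner} C.~Griner, J.~Zerwas, A.~Blenk, M.~Ghobadi, S.~Schmid, and C.~Avin, ``Performance analysis of demand-oblivious and demand-aware optical datacenter network designs,'' arXiv:2010.13081, 2020.
\bibitem{HKRL} M.~T. Hajiaghayi, R.~D. Kleinberg, H.~R\"acke, and T.~Leighton, ``Oblivious routing on node-capacitated and directed graphs,'' \emph{ACM Trans. Algorithms}, vol.~3, no.~4, 2007.
\bibitem{Sunflow} X.~S. Huang, X.~S. Sun, and T.~S.~E. Ng, ``Sunflow: Efficient optical circuit scheduling for coflows,'' in \emph{Proc. CoNEXT}, 2016.
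\bibitem{Weaver} X.~S. Huang, Y.~Xia, and T.~S.~E. Ng, ``Weaver: Efficient coflow scheduling in heterogeneous parallel networks,'' in \emph{Proc. IPDPS}, 2020.
\bibitem{IKKP} S.~Im, N.~Kell, J.~Kulkarni, and D.~Panigrahi, ``Tight bounds for online vector scheduling,'' in \emph{Proc. FOCS}, 2015.
\bibitem{IKPS} S.~Im, N.~Kell, D.~Panigrahi, and M.~Shadloo, ``Online load balancing for related machines,'' arXiv:1709.10455, 2017.
\bibitem{JMM} K.~Jansen, M.~Maack, and A.~M\"acker, ``Scheduling on (un-)related machines with setup times,'' arXiv:1809.10428, 2018.
\bibitem{SWW} D.~B. Shmoys, J.~Wein, and D.~P. Williamson, ``Scheduling parallel machines on-line,'' \emph{SIAM J. Comput.}, vol.~24, no.~6, 1995.
\bibitem{Reco} H.~Tan, C.~Zhang, C.~Xu, Y.~Li, Z.~Han, and X.-Y. Li, ``Regularization-based coflow scheduling in optical circuit switches,'' \emph{IEEE/ACM Trans. Netw.}, vol.~29, no.~3, 2021.
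\bibitem{WSTT} X.~Wang, H.~Shen, H.~Tian, and Y.~Tao, ``An $O(K)$-approximation algorithm for scheduling coflows in $K$-core optical circuit switching networks,'' arXiv:2604.22146, 2026.
\end{thebibliography}

\end{document}
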